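# Deep Sets in the Limit: Extremes and Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the latent dimension that a sum-decomposition $\rho(\sum_i\phi(x_i))$ needs in order to approximate one given function of $M$ real numbers. The hardest functions are known to need dimension $M$. The maximum needs only one, because the encoder may degenerate as the error tends to zero. Our main theorem determines what such degenerations can achieve for functions that are analytic away from ties and transform affinely under shifts and rescalings. Such a function is a uniform limit of continuous sum-decompositions of dimension $N$ if and only if it depends only on the $a$ largest elements, the $b$ smallest elements and the first $c$ moments, for some $a+b+c\le N$. A local version holds without the assumption on shifts and rescalings. As applications, we find the latent dimension of every linear combination of order statistics. For a single order statistic we also find the exact optimal error in every dimension, and the order of the numerical precision required.

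## 1 Introduction

A DeepSets model [1] encodes each element of a set, adds the codes, and decodes the sum. The dimension $N$ of the sum limits what the model can express. For sets of $M$ real numbers, $N=M$ is necessary and sufficient to approximate every continuous permutation invariant function [3]. A model is trained for one target, however, and a particular target may need far less.

Zaheer et al. [1] use two kinds of encoder for real inputs. **Power sums** represent functions exactly. **Exponentials** appear in the examples that close their Appendix A, and work only in a limit: the features $e^{\alpha x}$ and $xe^{\alpha x}$ yield the maximum as $\alpha\to\infty$, whatever the size of the set. The limit is essential, since representing the maximum exactly takes $M$ continuous features [2]. Their last example proposes to read the second largest element from the same two features.

These examples raise a question. Could two features also give the third largest element, or the median? More generally, *which functions are limits of sum-decompositions of a fixed dimension?* The encoders along such a limit are arbitrary continuous maps, so one might expect a great variety of constructions. We show that, for a broad class of statistics, power sums and exponentials already achieve everything possible.

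**Main contributions.** (i) We characterize the limits among regular functions that respect shifts and rescalings, and describe their local form without that symmetry (Sec. 2). (ii) We give an architecture that attains the optimal dimension (Sec. 3). (iii) We compute the latent dimension of every linear function of the sorted input. For the median it is $\lfloor M/2\rfloor+1$ when $M\ge3$. (iv) For each order statistic, we show that with too few features the optimal error is exactly $1/(2N+2)$. With enough features, but fewer than $M$, error $\varepsilon$ costs $\Theta(1/\varepsilon)$ bits of precision (Sec. 4).

## 2 Limits of Sum-Decompositions

### 2.1 Problem Definition

The input is $x\in[0,1]^M$, with order statistics $x_{(1)}\le\dots\le x_{(M)}$. An encoder $\phi:[0,1]\to\mathbb R^N$ gives the pooled vector $\Phi(x)=\sum_i\phi(x_i)$. For a target $f$ with values in $\mathbb R^d$, put
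$$\mathcal E_N(f)=\inf_{\phi,\rho}\ \sup_{x\in[0,1]^M}|f(x)-\rho(\Phi(x))|,$$
where $\phi$ and $\rho$ range over all continuous maps. The **latent dimension** $\operatorname{ld}(f)$ is the least $N$ with $\mathcal E_N(f)=0$. Neither quantity changes if $\phi$ and $\rho$ are restricted to a universal class of neural networks.

We place assumptions only on the target.

**Property 1.** *A function $f$ is **regular** if it is continuous, permutation invariant, and real analytic at every interior point of its domain whose coordinates are distinct.*

**Property 2.** *A function $f:\mathbb R^M\to\mathbb R^d$ is **covariant** if for all $\lambda>0$ and $t\in\mathbb R$ there is an affine map $L$ such that $f(\lambda x+t\mathbf 1)=L(f(x))$ for all $x$.*

Quantiles, central moments, trimmed means, trimmed variances and the sums $\sum_{i<j}|x_i-x_j|^s$ with $s>0$ have both properties. So does any finite list of them.

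### 2.2 Structure

Write $p_j(x)=\sum_i x_i^j$. For $a,b,c\ge0$, define
$$\Pi_{a,b,c}(x)=\big(x_{(M-a+1)},\dots,x_{(M)};\ \ x_{(1)},\dots,x_{(b)};\ \ p_1(x),\dots,p_c(x)\big).$$

**Theorem 3.** *A regular covariant function $f$ satisfies $\operatorname{ld}(f)\le N$ iff it is a function of $\Pi_{a,b,c}$ for some $a+b+c\le N$.*

Without covariance, other sums can replace the moments. Locally, the extremes remain the only gain from taking a limit.

**Theorem 4.** *Let $f$ be regular with $\operatorname{ld}(f)\le N<M$, and let $\Omega\subset(0,1)$ be an open interval. There are $a+b+c=N$, an open interval $J\subset\Omega$ and an analytic map $\Psi:J\to\mathbb R^c$ with the following property. Near every $x\in J^M$ with distinct coordinates, $f$ is an analytic function of the $a$ largest elements, the $b$ smallest elements and $\sum_i\Psi(x_i)$.*

For targets that are analytic across ties, even this gain disappears.

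**Corollary 5.** *If $f$ is analytic on all of $(0,1)^M$, then Theorems 3 and 4 hold with $a=b=0$ and $c\le N$.*

For example, the $k$-th central moment has latent dimension $k$ for $2\le k\le M$, since it equals $p_k/M$ plus a polynomial in the lower power sums.

The proofs are in Appendices A and B. They split the features of an approximating sequence into two groups. The $c$ features of the first group vary at comparable rates on all subintervals. The other $N-c$ vary far more outside a small interval than inside it. Suitably placed outer elements, $N-c$ in number, then hide the effect of the inner elements on the second group. These outer elements become the extremes. We have no control of the derivatives of the encoders, so the argument uses volumes of Minkowski sums in place of the implicit function theorem.

### 2.3 Related Results

**Sufficient statistics.** In the Pitman–Koopman–Darmois theory, sufficient statistics of fixed dimension are built from sums, together with the minimum and maximum when the support varies [9]. Theorem 3 has a similar conclusion, although it involves no likelihood and only one sample size.

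**Quasi-arithmetic means.** The homogeneous quasi-arithmetic means are the power means, with the maximum and minimum as limiting cases [10]. For $N=1$, Theorem 3 allows any decoder and any limit, and finds only functions of the mean, of the maximum, or of the minimum.

**Border rank.** A tensor can be a limit of tensors of smaller rank, at the cost of diverging coefficients [11]. The quantity $\operatorname{ld}$ is the analogue for sum-decompositions, and Sec. 4.3 measures the corresponding cost.

## 3 Pooling Extremes and Moments

### 3.1 Architecture

**Optimal model.** Suppose $f=g\circ\Pi_{a,b,c}$. By compactness, $g$ is continuous on $\Pi_{a,b,c}([0,1]^M)$, so it extends continuously to $\mathbb R^{a+b+c}$. Consider the following model.

- Pool $e^{j\alpha x}$ for $1\le j\le a$, $e^{-j\alpha x}$ for $1\le j\le b$, and $x^j$ for $1\le j\le c$.
- From the first group, use Newton's identities to compute the elementary symmetric polynomials $e_0=1,e_1,\dots,e_a$ of the numbers $e^{\alpha x_i}$. Estimate the $j$-th largest element by $\alpha^{-1}\log(e_j/e_{j-1})$.
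- Estimate the smallest elements from the second group in the same way, and apply $g$.

If $s_j$ is the sum of the $j$ largest elements, then $e^{\alpha s_j}\le e_j\le2^Me^{\alpha s_j}$. Each estimate is therefore within $M/\alpha$ of its target, and the model converges uniformly to $f$. This proves the "if" part of Theorem 3.

**The second largest element.** With $u=\sum_i e^{\alpha x_i}$ and $v=\sum_i x_ie^{\alpha x_i}$, the decoder printed in [1] is
$$\frac{v-(v/u)e^{\alpha v/u}}{u-e^{\alpha v/u}}.$$
This simplifies to $v/u$, so it tends to the maximum. The encoder is nevertheless adequate. If $\gamma$ is the gap between the two largest elements, then $H=\log u-\alpha v/u$ satisfies $\frac12e^{-\alpha\gamma}\le H\le M(1+\alpha)e^{-\alpha\gamma}$. Hence $v/u+\alpha^{-1}\log H$ converges uniformly to the second largest element.

### 3.2 Other Related Works

The closest work is that of Wagstaff et al. In [2] they prove the lower bound for exact representation of the maximum, and study the dimension needed for the median by experiment. In [3] they use the Borsuk–Ulam theorem to show that one function, an alternating sum of order statistics, has $\operatorname{ld}=M$. For elements of $\mathbb R^D$, the dimension needed for universality is at least $D(M-1)$, by Syed, Nambiar and Siegel [4], and at most $2DM+1$, by Dym and Gortler [5].

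Other work varies the model or the resource. Bueno and Hylton [6] describe the approximable functions when both the set size and the latent dimension are unbounded. Buck [12] shows that continuous functions of a single sum are nowhere dense. Bhattacharyya [7] proves parameter lower bounds for Boolean targets under noisy pooling, with a noise model like that of Sec. 4.3. Dutta, Safran and Valiant [8] study the size of ordinary ReLU networks for the median.

The approximation lower bounds in [3, 4] each construct one hard target. Our results give the exact dimension of every target in a class, and in particular recover the bound of [3].

## 4 Applications

### 4.1 Linear Functions of the Sorted Input

The functions $\sum_iw_ix_{(i)}$ are the L-statistics. They are also the outputs of sort-based pooling layers [13].

**Theorem 6.** *Let $\ell_0\ge0$ be the length of the longest run of consecutive zeros in $w$, and let $\ell_1$ be the length of the longest run of consecutive equal entries. Then*
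$$\operatorname{ld}\Big(\sum_iw_ix_{(i)}\Big)=\min(M-\ell_0,\ M-\ell_1+1).$$

The proof is in Appendix C. For $M\ge3$ the formula gives the following values.

| Target | Latent dimension |
|---|---|
| $k$-th largest element, or sum of the $k$ largest | $\min(k,\,M+1-k)$ |
| Median | $\lfloor M/2\rfloor+1$ |
| Range | $2$ |
| Mean after trimming $t<M/2$ elements from each end | $\min(2t+1,\,M-t)$ |
| Gini mean difference | $2\lfloor M/2\rfloor$ |
| Alternating sum [3] | $M$ |

### 4.2 Error Below the Threshold

**Theorem 7.** *For every $N\ge1$ and $1\le k\le M$,*
$$\mathcal E_N(x_{(k)})=\begin{cases}\dfrac1{2N+2}&\text{if }N<\min(k,M+1-k),\\[2mm]0&\text{otherwise.}\end{cases}$$

Below the threshold, a histogram is therefore an optimal encoder. With two features and $M\ge5$, the second largest element can be approximated arbitrarily well, while the optimal error for the third largest is $1/6$. The proof is in Appendix D.

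### 4.3 Precision Above the Threshold

The model of Sec. 3.1 uses numbers of size $e^{\Theta(1/\varepsilon)}$ to reach error $\varepsilon$. For order statistics, no encoder with $N<M$ avoids this cost.

Call a model **$(\varepsilon,\delta)$-accurate** for $f$ if $\phi$ takes values in $[-1,1]^N$ and $|\rho(z)-f(x)|\le\varepsilon$ whenever $\|z-\Phi(x)\|_\infty\le\delta$. Let $\operatorname{bits}_N(\varepsilon)$ be the infimum of $\log_2(1/\delta)$ over such models with $0<\delta\le1$.

**Theorem 8.** *Fix $M$ and $k$, and let $f=x_{(k)}$. As $\varepsilon\to0$,*
$$\operatorname{bits}_N(\varepsilon)=\begin{cases}\Theta(1/\varepsilon)&\text{if }\min(k,M+1-k)\le N<M,\\ \Theta(\log(1/\varepsilon))&\text{if }N=M.\end{cases}$$

Even for the maximum, going from one feature to $M-1$ features improves the precision only by a factor depending on $M$. The last feature improves it exponentially. The proof is in Appendix E.

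## 5 Summary

For regular covariant targets, a degenerating encoder gains access to extreme elements, at one latent dimension each, and to nothing else. This determines the latent dimension of quantiles, moments and all L-statistics. Our results concern scalar elements and a single pooling step. The proof of Theorem 3 relies on analytic continuation, so it does not cover statistics with kinks away from ties, such as the Hodges–Lehmann estimator. We leave these cases open.

# Appendix

## A Proof of Theorem 4

We first prove two lemmas about curves. We then split the encoder, derive a determinant identity for the gradient of $f$ at special inputs, and extend it by analyticity. For an open interval $J$, let $\Delta(J)$ be the convex set $\{x\in J^M:x_1<\dots<x_M\}$.

### A.1 Sums of Curves

A *curve* is a continuous map from a compact interval to a Euclidean space, and an *arc* is a restriction of it to a subinterval. The *chord* of a curve is its final point minus its initial point.

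The first lemma is a quantitative form of the known fact that such sums have interior [14]. We claim no novelty for it.

**Lemma 9.** *Let $\gamma_1,\dots,\gamma_\ell$ be curves in $\mathbb R^\ell$ with chords $v_1,\dots,v_\ell$. The Minkowski sum $S$ of their images has volume at least $|\det(v_1,\dots,v_\ell)|$.*

*Proof.* We may assume that $V=(v_1,\dots,v_\ell)$ is invertible and that all domains are $[0,1]$. Extend the curves by $\gamma_i(t+1)=\gamma_i(t)+v_i$, and put $G(t)=\sum_i\gamma_i(t_i)$. Then $G(t)-Vt$ is bounded. For each $z$, Brouwer's theorem gives a fixed point of $t\mapsto V^{-1}(z-G(t)+Vt)$, so $G$ is onto. Hence $S+V\mathbb Z^\ell=\mathbb R^\ell$, which gives the bound. ∎

We will need curves whose diameters are bounded and whose chords have determinant bounded below. The next lemma arranges this. It adapts Forster's radial isotropic position [15] to arcs that themselves depend on the normalization.

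**Lemma 10.** *Let $\mathcal F_1,\dots,\mathcal F_q$ be finite families of curves in $\mathbb R^q$, and let $K>0$. Suppose that for each $j$ and each unit vector $\zeta$, some curve in $\mathcal F_j$ has a chord $v$ with $|\langle\zeta,v\rangle|\ge K$. Then there are an invertible matrix $A$ and arcs $\gamma_j$ of curves in $\mathcal F_j$, with chords $v_j$, such that*
$$\|A\|\le\sqrt q/K,\qquad\operatorname{diam}(A\gamma_j)\le1,\qquad\det(Av_1,\dots,Av_q)^2\ge q!/q^q.$$

*Proof.* Put $\sigma=K/\sqrt q$. Let $\mathcal P$ be the set of positive semidefinite matrices of trace one, and write $|v|_P=(v^{\mathsf T}Pv)^{1/2}$. Let $C_j(P)$ be the set of chords of those arcs of curves in $\mathcal F_j$ whose chord length and diameter, measured by $|\cdot|_P$, both equal $\sigma$.

This set is nonempty. Indeed, $P$ has an eigenvalue at least $1/q$, so some curve in $\mathcal F_j$ has a chord with $|v|_P\ge\sigma$. A shortest parameter subinterval with this property gives an arc of the required kind. Put
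$$\mathcal S(P)=\sum_{j=1}^q\operatorname{conv}\{vv^{\mathsf T}/\sigma^2:v\in C_j(P)\}.$$
This correspondence has nonempty convex values and a closed graph. Its values lie in a fixed compact convex set $\mathcal S$ of positive semidefinite matrices. Every $\Sigma\in\mathcal S(P)$ satisfies $\operatorname{tr}(P\Sigma)=q$.

For $\eta>0$, apply Kakutani's fixed point theorem on $\mathcal P\times\mathcal S$ to
$$(P,\Sigma)\mapsto\left\{\frac{(\Sigma+\eta I)^{-1}}{\operatorname{tr}\big((\Sigma+\eta I)^{-1}\big)}\right\}\times\mathcal S(P).$$
At a fixed point, $P(\Sigma+\eta I)$ is a multiple of $I$, and taking traces shows that it equals $(1+\eta/q)I$. A subsequential limit as $\eta\to0$ gives $P$ and $\Sigma\in\mathcal S(P)$ with $P\Sigma=I$.

Take $A=P^{1/2}/\sigma$. Then $I=P^{1/2}\Sigma P^{1/2}=\sum_jB_j$, where $B_j$ is a convex combination of the trace-one matrices $(Av)(Av)^{\mathsf T}$ with $v\in C_j(P)$. Gurvits [16] proved that, for positive semidefinite $B_1,\dots,B_q$ of trace one with sum $I$, the coefficient of $t_1\cdots t_q$ in $\det(\sum_jt_jB_j)$ is at least $q!/q^q$. This coefficient is multilinear in the $B_j$. It equals $\det(Av_1,\dots,Av_q)^2$ when $B_j=(Av_j)(Av_j)^{\mathsf T}$. So some choice of $v_j\in C_j(P)$ satisfies the bound. ∎

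### A.2 Splitting the Encoder

The case $N=0$ is trivial, so let $N\ge1$. Choose models $(\phi_n,\rho_n)$ of dimension $N$ with errors at most $\varepsilon_n$, where $0<\varepsilon_n\to0$. After a small perturbation, the coordinates of $\phi_n$ are polynomials that are linearly independent modulo constants.

Fix a nonprincipal ultrafilter on the indices $n$. All limits in $n$ are taken along it, and "for most $n$" means on a set in the ultrafilter. In particular, every bounded sequence converges.

Put $h_n=\sqrt{\varepsilon_n}$, and call $[s,s']$ *short* if $0\le s'-s\le h_n$. For a compact interval $I\subset\Omega$ of positive length, define
$$\|\theta\|_I=\max\{|\langle\theta,\phi_n(s')-\phi_n(s)\rangle|:[s,s']\subset I\text{ short}\}.$$
This is a norm on $\mathbb R^N$. It increases with $I$, and its dependence on $n$ is suppressed.

For two such intervals $J\subset I$, let $r(J,I)$ be the largest $r$ with the following property: there are a constant $C$ and $r$-dimensional subspaces $U_n$ such that $\|\cdot\|_I\le C\|\cdot\|_J$ on $U_n$ for most $n$. Shrinking $J$ cannot increase $r(J,I)$. Invertible linear changes of the $\phi_n$ do not affect it.

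**Lemma 11.** *After invertible linear changes of the $\phi_n$, there are $c\in\{0,\dots,N\}$ and intervals $I_0\supset I_1\supset\cdots$ shrinking to a point $x^*$ such that, with $U=\mathbb R^c\times\{0\}$:*

*(a) $|\theta|\le\|\theta\|_{I_0}\le\sqrt N|\theta|$ for all $\theta$.*

*(b) For every $J\subset I_1$ there is $C_J$ such that $\|\cdot\|_{I_0}\le C_J\|\cdot\|_J$ on $U$ for most $n$.*

*(c) For $k\ge1$, we have $I_{k+1}\subset\operatorname{int}I_k$ and $r(I_{k+1},I_k)\le c$.*

*Proof.* Let $c=\max_I\min_{J\subset I}r(J,I)$. Let $I_0$ attain the maximum, and let $I_1\subset I_0$ attain the corresponding minimum. John's ellipsoid theorem gives (a).

For $J\subset I_0$, the norms $\|\cdot\|_J$ are uniformly Lipschitz by (a). They therefore converge, uniformly on the unit sphere, to a seminorm $\nu_J$. We have $r(J,I_0)=N-\dim\ker\nu_J$, because a complement of the kernel is admissible as $U_n$, while every larger subspace meets the kernel nontrivially.

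If $J\subset I_1$, then $\ker\nu_J\supset\ker\nu_{I_1}$ and $r(J,I_0)\ge c$, so the two kernels are equal. Rotate coordinates so that $U$ is their orthogonal complement. Then $\nu_J$ is a norm on $U$, which gives (b).

Finally, every $I$ contains some $J$ with $r(J,I)\le c$, and this $J$ can be shrunk at will. Iterating gives (c). ∎

Let $u_n$ consist of the first $c$ coordinates of $\phi_n$. For $x\in\operatorname{int}I_1$, let $G_x\subset\mathbb R\times\mathbb R^c$ be the set of all limits
$$\lim_n\Big(\frac{s_n'-s_n}{h_n},\ u_n(s_n')-u_n(s_n)\Big),$$
taken over sequences of short intervals $[s_n,s_n']$ that converge to $x$. These limits exist by (a). They have two properties.

- **(G1)** Every $G_x$ contains a vector with first coordinate $1$.
- **(G2)** For every nonzero $\theta\in\mathbb R^c$, every open subinterval of $I_1$ contains a point $x$ with some $(\tau,v)\in G_x$ such that $\langle\theta,v\rangle\ne0$.

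For (G1), use $[x,x+h_n]$. For (G2), take a compact $J$ inside the subinterval, choose short intervals attaining $\|(\theta,0)\|_J$, and use (b).

### A.3 A Determinant Identity

Put $q=N-c$ and $m=M-q$, so that $m\ge c+1$. We write an input as $(x,y)$, with inner elements $x_1,\dots,x_m$ and outer elements $y_1,\dots,y_q$.

**Lemma 12.** *There are finite sets $Y_k\subset I_k\setminus\operatorname{int}I_{k+1}$ with the following property. For all positive even $k_1<\dots<k_q$, there are points $y_j\in Y_{k_j}$ and an open interval $J^\circ\subset I_1$, containing $x^*$ and no $y_j$, such that*
$$\det\begin{pmatrix}\tau_i\,\partial_{x_i}F(x,y)\\ v_i\end{pmatrix}_{i\in S}=0.\tag{1}$$
*This holds for every coordinate $F$ of $f$, all $x_1<\dots<x_m$ in $J^\circ$, all $\xi_i=(\tau_i,v_i)\in G_{x_i}$, and every $S\subset\{1,\dots,m\}$ of size $c+1$.*

*Proof.* **Step 1: the sets $Y_k$.** For each $k$ and $n$, choose $N$ short intervals in $I_k$ whose $\phi_n$-chords $z_1,\dots,z_N$ have the largest absolute determinant. By Cramer's rule, every short chord in $I_k$ is a combination of these with coefficients in $[-1,1]$. Thus
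$$\|\theta\|_{I_k}\le N\max_i|\langle\theta,z_i\rangle|.\tag{2}$$
Each of the $N$ sequences of intervals converges to a point of $I_k$. Call a sequence *outer* if its limit is not in $\operatorname{int}I_{k+1}$, and let $Y_k$ be the set of limits of outer sequences. The other sequences lie in $I_{k+1}$ for most $n$.

Fix $k_1<\dots<k_q$, and put $J=I_{k_q+1}$ and $J^\circ=\operatorname{int}J$. If $q=0$, put $J=I_1$ and go to Step 4, omitting the last block of coordinates there.

**Step 2: the remaining features grow outwards.** Choose an inner product whose norm lies between $\|\cdot\|_J/\sqrt N$ and $\|\cdot\|_J$. Let $W_n$ be the orthogonal complement of $U$ for this inner product. We claim that
$$R_n:=\min_{k\in\{k_1,\dots,k_q\}}\ \min_{0\ne\theta\in W_n}\frac{\|\theta\|_{I_k}}{\|\theta\|_{I_{k+1}}}\longrightarrow\infty.$$
Put $C'=C_J\sqrt N$. For $\eta\in U$ and $\theta\in W_n$, part (b) and orthogonality give
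$$\|\eta\|_{I_0}\le C'\|\eta+\theta\|_J\le C'\|\eta+\theta\|_{I_{k+1}}.$$
Consequently $\|\theta\|_{I_{k+1}}\le(1+C')\|\eta+\theta\|_{I_{k+1}}$. If the claim failed, there would be $k$, $C$ and nonzero $\theta_n\in W_n$ with $\|\theta_n\|_{I_k}\le C\|\theta_n\|_{I_{k+1}}$ for most $n$. We would then have
$$\|\cdot\|_{I_k}\le\big(C'+C(1+C')\big)\|\cdot\|_{I_{k+1}}\quad\text{on }U\oplus\mathbb R\theta_n.$$
This space has dimension $c+1$, contrary to (c).

**Step 3: the outer elements.** Let $\chi_n:[0,1]\to\mathbb R^q$ have coordinates $\langle\theta_l,\phi_n\rangle$, where the $\theta_l$ form a basis of $W_n$ that is orthonormal for the chosen inner product. A unit vector $\zeta\in\mathbb R^q$ corresponds to $\theta=\sum_l\zeta_l\theta_l$, and $1\le\|\theta\|_J\le\sqrt N$. So short chords of $\chi_n$ in $J$ have length at most $\sqrt N$.

For each $k=k_j$, inequality (2) gives a chosen interval with
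$$|\langle\theta,z_i\rangle|\ge(R_n/N)\|\theta\|_{I_{k+1}}\ge R_n/N.$$
When $R_n>N$, this interval cannot lie in $I_{k+1}$. Hence, for most $n$, the restrictions of $\chi_n$ to the outer intervals of level $k_j$ form families $\mathcal F_j$ that satisfy Lemma 10 with $K=R_n/N$.

That lemma gives invertible matrices $A_n\to0$ and short intervals $T_{j,n}$ converging to points $y_j\in Y_{k_j}$. On these intervals the curves $A_n\chi_n$ have diameter at most one, and the determinant of their chords is bounded away from zero. The $y_j$ are distinct because the levels are even, and none lies in $J^\circ$.

**Step 4: comparing volumes.** Fix $x$, $S$, $F$ and the $\xi_i$. Let each $x_i$ with $i\in S$ move in the short interval that defines $\xi_i$. Let each $y_j$ move in $T_{j,n}$, and hold the other elements fixed. This gives a box of inputs, with sides at most $h_n$, that converges to $(x,y)$.

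To each of the $N+1$ moving elements attach the curve
$$s\mapsto\Big(\frac{\partial F(x,y)\,s}{h_n},\ u_n(s),\ A_n\chi_n(s)\Big)\in\mathbb R\times\mathbb R^c\times\mathbb R^q$$
on its interval, where $\partial F$ is the partial derivative for that element. These curves have uniformly bounded diameters. Let $\Gamma_n$ be the Minkowski sum of their images.

Take two points of $\Gamma_n$ with the same last $N$ coordinates, arising from inputs $z,z'$ in the box. The map $(u_n,A_n\chi_n)$ is an invertible linear image of $\phi_n$. So $\Phi_n(z)=\Phi_n(z')$, and $|F(z)-F(z')|\le2\varepsilon_n$. Since $F$ is continuously differentiable near $(x,y)$, the first coordinates of the two points differ by
$$\frac{|\nabla F(x,y)\cdot(z-z')|}{h_n}\le\frac{2\varepsilon_n}{h_n}+o(1)=o(1),$$
uniformly in $z,z'$. Fubini's theorem now gives $\operatorname{vol}\Gamma_n\to0$.

By Lemma 9, the determinant of the $N+1$ chords tends to zero. In the limit, the chords of the inner elements vanish in the last $q$ coordinates, because $A_n\to0$. The limiting matrix is thus block triangular. One diagonal block is the matrix in (1), and the other is nonsingular by Step 3. This proves (1). ∎

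### A.4 Analytic Continuation

The sets $G_x$ may vary irregularly with $x$. We first replace them by one analytic map.

**Lemma 13.** *There are an open interval $B\subset I_1$ containing $x^*$ and an analytic map $g=(\tau,v):B\to\mathbb R\times\mathbb R^c$ with the following properties. The function $\tau$ is not identically zero, and the coordinates of $v$ are linearly independent. For every $y$ and $J^\circ$ given by Lemma 12, identity (1) holds with $\xi_i=g(x_i)$ for all $x_1<\dots<x_m$ in $B\cap J^\circ$.*

*Proof.* **Construction.** Let $\mathcal M$ be the field of real meromorphic germs at $x^*$. Let $\mathcal L\subset\mathcal M^{1+c}$ consist of the germs $\lambda$ such that $\lambda(x)\perp G_x$ for all $x<x^*$ close enough to $x^*$. This is an $\mathcal M$-linear subspace. After clearing denominators, $\mathcal L^\perp$ has a basis $g_l=(\tau_l,v_l)$ that is analytic on some interval $B\ni x^*$.

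By (G1) and (G2), the space $\mathcal L=(\mathcal L^\perp)^\perp$ contains neither the constant vector $(1,0)$ nor any constant vector $(0,\theta)$ with $\theta\ne0$. So some $\tau_l$ is not identically zero, and for every $\theta\ne0$ some $\langle\theta,v_l\rangle$ is not identically zero.

We can therefore choose, one at a time, distinct points $t_0,\dots,t_c\in B$ and indices $l_0,\dots,l_c$ such that $\tau_{l_0}(t_0)\ne0$ and $v_{l_1}(t_1),\dots,v_{l_c}(t_c)$ is a basis of $\mathbb R^c$. By interpolation, some combination $g$ of the $g_l$ with polynomial coefficients satisfies $g(t_j)=g_{l_j}(t_j)$ for all $j$. This $g$ lies in $\mathcal L^\perp$ and has the two nondegeneracy properties.

**Substitution.** Consider increasing tuples in $B\cap J^\circ$. Let $H_l$ be the statement that (1) holds whenever

- $x_i<x^*$ and $\xi_i\in G_{x_i}$ for $i<l$, and
- $\xi_i=g(x_i)$ for $i\ge l$.

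Lemma 12 gives $H_{m+1}$, and we need $H_1$. Assume $H_{l+1}$. Fix the data with indices below $l$. Take $x_i>x^*$ and $\xi_i=g(x_i)$ for $i>l$.

If $l\in S$, the determinant has the form $\langle\lambda(x_l),\xi_l\rangle$, with $\lambda$ analytic between the neighbours of $x_l$. By $H_{l+1}$, the germ of $\lambda$ at $x^*$ lies in $\mathcal L$, so $\langle\lambda,g\rangle\equiv0$. If $l\notin S$, the determinant does not involve $\xi_l$, and it vanishes for $x_l<x^*$ by $H_{l+1}$.

In both cases, the determinant in $H_l$ vanishes on a nonempty open set of tuples $(x_l,\dots,x_m)$. It is analytic on the convex set of all admissible such tuples, so it vanishes throughout. This proves $H_l$. ∎

It remains to free the outer elements.

*Proof of Theorem 4.* For $0\le b\le q$ and $x\in\Delta(B)$, let $E_b(x)$ be the sum of the squares of
$$\det\begin{pmatrix}\tau(x_i)\,\partial_iF(x)\\ v(x_i)\end{pmatrix}_{i\in S}\tag{3}$$
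over all coordinates $F$ of $f$ and all $S\subset\{b+1,\dots,b+m\}$ of size $c+1$. Put $E=\prod_bE_b$. Extend $E$ symmetrically to all inputs in $B^M$ with distinct coordinates. We show that $E\equiv0$.

Consider only positive even levels $k$ with $I_k\subset B$. Let $P_j$ be the following statement.

> For all levels $k_1<\dots<k_j$ there are $y_i\in Y_{k_i}$ such that $E(y_1,\dots,y_j,Z)=0$ for every tuple $Z$ of $M-j$ distinct points in the component of $B\setminus\{y_1,\dots,y_j\}$ containing $x^*$.

Lemma 13 and analyticity give $P_q$, since the inner elements occupy consecutive ranks.

Assume $P_j$ with $j\ge1$. Fix $k_1,\dots,k_{j-1}$ and let $k_j\to\infty$. The sets $Y_k$ are finite, so along a subsequence $y_1,\dots,y_{j-1}$ are fixed. Along a further subsequence, $y_j\ne x^*$ tends to $x^*$ from one side, say the right.

Let $B'$ be the component of $B\setminus\{y_1,\dots,y_{j-1}\}$ containing $x^*$. Take any tuple $Z$ of $M-j$ distinct points in $B'$ to the left of $x^*$. The function $y\mapsto E(y_1,\dots,y_{j-1},y,Z)$ is analytic on $B'\cap(\max Z,\infty)$. Its zeros accumulate at the interior point $x^*$, so it vanishes identically. Thus $E(y_1,\dots,y_{j-1},\cdot)$ vanishes on a nonempty open set of increasing tuples in $B'$, and hence on all of them. This proves $P_{j-1}$.

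Statement $P_0$ says that $E\equiv0$. Since $\Delta(B)$ is connected, one analytic factor $E_b$ vanishes identically. Put $a=q-b$.

On a subinterval where $\tau\ne0$, put $\psi=v/\tau$. Its coordinates are analytic and linearly independent, so their Wronskian is nonzero at some point $t$. As $c$ distinct points tend to $t$, the determinant of the values of $\psi$, divided by the Vandermonde determinant, tends to a nonzero multiple of this Wronskian. So on a small open interval $J\ni t$, the values of $\psi$ at any $c$ distinct points are independent.

Call $z\in\mathbb R^M$ *central* if it is supported on $\{b+1,\dots,M-a\}$. Since the minors (3) vanish, the central entries of $\nabla F$ form a linear combination of the rows of $(\psi(x_i))_i$. Therefore
$$Df(x)z=0\quad\text{for all }x\in\Delta(J)\text{ and all central }z\text{ with }\sum_iz_i\psi(x_i)=0.\tag{4}$$
Let $\Psi$ be a primitive of $\psi$. The map sending $x$ to its $a$ largest elements, its $b$ smallest elements and $\sum_i\Psi(x_i)$ is an analytic submersion on $\Delta(J)$. By (4), $Df$ vanishes on the kernel of its derivative. Hence $f$ factors through it locally and analytically. ∎

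## B Proofs of Theorem 3 and Corollary 5

We need to pass from a condition on derivatives to whole fibres, including inputs with ties. The next lemma is related to the connectedness of Vandermonde varieties, due to Arnold, Givental and Kostov (see [17]). We borrow from that work the device of minimizing the next power sum.

**Lemma 14.** *Let $f$ be regular on $\mathbb R^M$. Suppose that $Df(x)z=0$ for all $x\in\Delta(\mathbb R)$ and all central $z$ with $\sum_iz_ix_i^j=0$ for $0\le j<c$. Then $f$ is constant on each fibre of $\Pi_{a,b,c}$.*

*Proof.* Suppose that $f$ takes two values on the intersection of a fibre with some cube $[-R,R]^M$. For each value, choose a sorted vector that minimizes $p_{c+1}$ among the points of this intersection with that value. Call the two vectors $x\ne x'$. Their difference is central.

**The difference alternates in sign on some indices $i_0<\dots<i_c$.** Otherwise its nonzero entries form at most $c$ consecutive blocks of constant sign. If $i<j$ carry opposite signs, sortedness gives $\max(x_i,x_i')\le\min(x_j,x_j')$. Placing one root between each two consecutive blocks, we obtain a polynomial $\pi$ of degree less than $c$ that has the sign of $x_i'-x_i$ strictly between $x_i$ and $x_i'$. Then $\sum_i\int_{x_i}^{x_i'}\pi>0$. This contradicts the equality of $p_1,\dots,p_c$ at $x$ and $x'$.

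After exchanging $x$ and $x'$ if necessary, $x'_{i_c}-x_{i_c}$ is negative. Replace each $i_j$ of negative sign by the first index tied with it in $x$, and each $i_j$ of positive sign by the last. Because $x'$ is sorted, this preserves the signs and the order of the indices.

**A move that lowers $p_{c+1}$.** Let $Q(s)=\prod_{j=0}^c(s-x_{i_j})$, and follow the roots of $Q+\eta$ for small $\eta>0$. A simple root $x_{i_j}$ moves with sign $(-1)^{c-j+1}$, which is towards $x'_{i_j}$. If $x_{i_j}=x_{i_{j+1}}$, the two signs must be $(-,+)$, so there are no triple roots. An odd number of roots lie above such a double root, so $Q$ has a strict local maximum there. The double root therefore splits into two real roots, moving in the two prescribed directions.

Replace the $x_{i_j}$ by the roots of $Q+\eta$. For $0<\eta\le\eta_0$, the resulting vector $x(\eta)$ is sorted and lies in the cube. Each moving coordinate differs from all other coordinates. By Newton's identities, $p_1,\dots,p_c$ are unchanged and $p_{c+1}$ decreases by $(c+1)\eta$.

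**The move preserves $f$.** On any interval $[\eta_1,\eta_0]$ with $\eta_1>0$, a small perturbation of the fixed coordinates places the path in $\Delta(\mathbb R)$. Its velocity satisfies the hypothesis on $z$, so $f$ is constant along it. Let the perturbation, and then $\eta_1$, tend to zero. This gives $f(x(\eta_0))=f(x)$, contrary to the minimality of $x$. ∎

*Proof of Theorem 3.* Sufficiency was shown in Sec. 3.1. For necessity, if $N\ge M$ take $a=b=0$ and $c=M$. Otherwise use (4), and the point $t$ at which the Wronskian of $\psi$ is nonzero. After a linear change of coordinates,
$$\psi_j(t+s)=s^j+O(s^c)\qquad(0\le j<c).$$

Fix $x\in\Delta(\mathbb R)$. For small $\lambda>0$, the point $\lambda x+t\mathbf 1$ lies in $\Delta(J)$. Covariance, applied to this change of input and to its inverse, gives $\ker Df(x)=\ker Df(\lambda x+t\mathbf 1)$. By (4), $Df(x)$ therefore annihilates every central $z$ with
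$$\sum_iz_i\,\lambda^{-j}\psi_j(t+\lambda x_i)=0\qquad(0\le j<c).$$
As $\lambda\to0$, the coefficient matrix tends to $(x_i^j)$, which has full row rank $c$ on the central indices. Hence the solution spaces converge as well, and the hypothesis of Lemma 14 holds. ∎

*Proof of Corollary 5.* The minors (3) for the selected $b$ are now analytic on $B^M$ and vanish on $\Delta(B)$, so they vanish everywhere. By permutation invariance, (3) vanishes for every $S\subset\{1,\dots,M\}$ of size $c+1$. Thus (4) holds without the restriction to central $z$, and both proofs continue with $a=b=0$. ∎

## C Linear Functions of the Sorted Input

*Proof of Theorem 6.* The function $f=\sum_iw_ix_{(i)}$ is regular and covariant. It is determined by the order statistics outside a run of zero weights. It is also determined by $p_1$ and the order statistics outside a run of equal weights. This gives the upper bound.

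The claimed value is at most $M$. So, by Theorem 3, for the lower bound we may suppose that $f$ is a function of $\Pi_{a,b,c}$ with $a+b+c<M$. Let $m=M-a-b\ge c+1$. The map $\Pi_{a,b,c}$ is a submersion on $\Delta((0,1))$. Hence, at each such $x$, the $m$ central weights are the values at the $x_i$ of a polynomial of degree less than $c$.

If $c=0$, these weights vanish, and $a+b+c\ge M-\ell_0$. If $c\ge1$, the degree is at most $m-2$, so the divided difference over the central indices vanishes:
$$\sum_i\frac{w_i}{\prod_{j\ne i}(x_i-x_j)}=0.$$
Multiply by $x_{i+1}-x_i$ and let these two points merge. This gives $w_i=w_{i+1}$. The central weights are therefore equal, and $a+b+c\ge M-\ell_1+1$. ∎

## D Error Below the Threshold

*Proof of Theorem 7.* The zero case follows from Sec. 3.1. Assume $N\le\min(k-1,M-k)$, and put $\eta=1/(2N+2)$.

**Lower bound.** As in [4], we find a collision by the Borsuk–Ulam theorem and choose the remaining elements afterwards. Let $\mu_i=(2i+1)\eta$ for $0\le i\le N$. The map
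$$s\mapsto\sum_{i=0}^N\big(\phi(\mu_i+\eta s_i)-\phi(\mu_i-\eta s_i)\big)\in\mathbb R^N$$
is odd and continuous on the boundary of $[-1,1]^{N+1}$. So it has a zero $s$ there, and $|s_j|=1$ for some $j$.

To both tuples $(\mu_i\pm\eta s_i)_i$, append $k-1-j$ zeros and $M-k-(N-j)$ ones. Both counts are nonnegative. The two inputs have the same pooled vector, and their $k$-th smallest elements are $\mu_j-\eta$ and $\mu_j+\eta$ in some order. Every decoder errs by at least $\eta$ on one of them.

**Upper bound.** Fix $0<\beta<\eta$. For $1\le j\le N$, let $\phi_j$ equal $0$ up to $2j\eta-\beta$, equal $1$ from $2j\eta$ on, and be linear in between. Clip $\Phi_j(x)-(M-k)$ to $[0,1]$ and call the result $b_j$. Then $b_j=1$ if $x_{(k)}\ge2j\eta$, and $b_j=0$ if $x_{(k)}\le2j\eta-\beta$. The output $\eta+2\eta\sum_jb_j$ is therefore within $\eta+\beta$ of $x_{(k)}$. Let $\beta\to0$. ∎

## E Precision Above the Threshold

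*Proof of Theorem 8.* Constants may depend on $M$.

**The case $N=M$.** Use $p_1,\dots,p_M$, which determine the coefficients of $\prod_i(s-x_i)$ polynomially. If two monic polynomials of degree $M$ have bounded coefficients that differ by at most $\delta$, their roots can be matched within $C\delta^{1/M}$ [18]. So $x_{(k)}$ is a $1/M$-Hölder function of $\Phi(x)$. A Hölder extension of this function to $\mathbb R^M$ is a decoder that tolerates $\delta=\varepsilon^M/C'$.

Conversely, inputs whose targets differ by more than $2\varepsilon$ need disjoint $\delta$-cubes around their pooled vectors. Comparing volumes gives $\delta^M\le C\varepsilon$.

**Upper bound for $N<M$.** By the reflection $x\mapsto1-x$, it suffices to treat the $l$-th largest element with $l\le N$. Pool $e^{j\alpha(x-1)}$ for $1\le j\le l$. Each $e_j$ from Sec. 3.1 is a fixed polynomial in the pooled values, and is at least $e^{-l\alpha}$. So noise $\delta=e^{-l\alpha}/C$ changes it by a factor of at most two. The estimate $1+\alpha^{-1}\log(e_l/e_{l-1})$ then has error at most $(M+2)/\alpha$. Take $\alpha=(M+2)/\varepsilon$.

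**Lower bound for $N<M$.** Put $\kappa=\frac12(2N)^{-N}$, and fix an integer $R>(N+1)^N/\kappa$. Divide $[0,1]$ into $L=\lfloor1/(3R\varepsilon)\rfloor$ equal closed *blocks*.

Take an $(\varepsilon,\delta)$-accurate model. Inside each block, make $\phi$ constant on a tiny subinterval, and add there a spike of height $\delta/(2M)$ in each of the $N$ coordinate directions. This can be done continuously while changing $\phi$ by at most $\delta/M$. For the new encoder, inputs with equal pooled vectors have targets within $2\varepsilon$ of each other.

A *chord of a block* is the chord of an arc of $\phi$ inside that block. For a nonempty set $\mathcal A$ of blocks, let $D(\mathcal A)$ be the largest absolute determinant of $N$ chords of blocks in $\mathcal A$. Then
$$(\delta/2M)^N\le D(\mathcal A)\le(4N)^N.$$
Let $\mathcal A_0$ contain all blocks. Choose a basis $\mathcal B_l$ attaining $D(\mathcal A_l)$, and remove the at most $N$ blocks that it uses to obtain $\mathcal A_{l+1}$. We claim that
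$$D(\mathcal A_{l+2})\le\tfrac12D(\mathcal A_l)\quad\text{whenever }\mathcal A_{l+2}\ne\emptyset.\tag{5}$$
This gives $(\delta/2M)^N\le2^{-\lfloor(L-1)/(2N)\rfloor}(4N)^N$, and hence $\log(1/\delta)=\Omega(1/\varepsilon)$.

Suppose that (5) fails. Change coordinates so that $\mathcal B_l$ is the standard basis. Any $N$ chords of blocks in $\mathcal A_l$ now have absolute determinant at most $1$, so each such chord lies in $[-1,1]^N$. The bases $\mathcal B_l,\mathcal B_{l+1},\mathcal B_{l+2}$ have absolute determinants above $1/2$, and they use disjoint sets of blocks.

Put $j=\min(N,M-k)$. Since $N<M$, we have $N-j\le k-1$. We look for a block $T$ and a basis of chords, of absolute determinant at least $\kappa$, with $j$ members to the right of $T$ and $N-j$ to its left.

List the blocks of $\mathcal A_l$ in order as $T_1,\dots,T_s$. For $0\le i\le s$, let $\mathcal C_i$ be one of the three bases that uses neither $T_i$ nor $T_{i+1}$, ignoring indices out of range. Let $n_i$ count its chords in blocks of index greater than $i$. Since $n_0=N$ and $n_s=0$, some $i\ge1$ satisfies $n_{i-1}\ge j\ge n_i$. Both $\mathcal C_{i-1}$ and $\mathcal C_i$ avoid $T=T_i$.

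By Cramer's rule, each member of $\mathcal C_{i-1}$ is a combination of the members of $\mathcal C_i$ with coefficients in $[-2,2]$. By multilinearity, we can replace the members of $\mathcal C_{i-1}$ one at a time by members of $\mathcal C_i$, losing a factor of at most $2N$ in the determinant at each step. The process ends at $\mathcal C_i$. Each step changes the number of chords to the right of $T$ by at most one, so some basis along the way is as required.

Let $S$ be the Minkowski sum of the $N$ corresponding arcs. By Lemma 9, $\operatorname{vol}S\ge\kappa$. All the translates $S+\phi(t)$ with $t\in T$ lie in one cube of side $N+1$. Choose $R$ points of $T$ spaced $3\varepsilon$ apart. By the choice of $R$, the translates for two of them, $t$ and $t'$, intersect.

We obtain two tuples of $N+1$ elements with equal pooled vectors. One consists of $t$, with $j$ elements to its right and $N-j$ to its left, and the other has the same form with $t'$. Append $k-1-(N-j)$ zeros and $M-k-j$ ones to each. Their $k$-th smallest elements are $t$ and $t'$, which differ by at least $3\varepsilon$. This contradiction proves (5). ∎
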